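# COORDINATE-FREE CONTINUOUS METHODS $dx/dt=\Phi(g,J_g)$ FOR SOLVING NONLINEAR EQUATIONS: ALMOST GLOBAL CONVERGENCE IN THE PLANE AND ITS IMPOSSIBILITY IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## Summary

We study methods $dx/dt=\Phi(g(x),J_g(x))$ for solving $n$ equations $g(x)=0$ in $n$ unknowns, where $\Phi$ is smooth for $g\neq0$ and independent of the choice of Cartesian coordinates. The test problems are all $C^2$ mappings equal to the identity outside a compact subset of the open unit ball. A method of this form which solves every test problem from almost every initial point is shown to exist if and only if $n\le2$. For $n=2$, the damped Branin method $dx/dt=-\operatorname{adj}(J_g+\delta\|g\|I)g$, $\delta\ge0$, has this property precisely when $0<\delta\le1$. For $n\ge3$, every method of this form fails on an open set for some test problem with a unique, nonsingular solution.

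*Key words and phrases:* Continuous Newton-Raphson method, Levenberg-Marquardt damping, Branin's method, global convergence, holonomy, periodic trajectories.

## 1. Introduction

Continuous analogues of iterative methods were developed in the hope of removing the need for a good initial guess. Tanabe [18] analyzed the Newton-Raphson and Levenberg-Marquardt flows from this point of view. He found that damping removes the singularities of the former but destroys its first integral, the constancy of the direction of $g$. Neither flow converges globally, since one stops at singular points of the Jacobian and the other at local minima of $\|g\|$. Branin's method [2] passes through singular points, but it is not globally convergent either (Brent [3]). This leaves the question whether *any* formula in $g$ and its Jacobian can succeed from almost every initial point.

The known global theorems do not answer it. Smale [17] proved convergence of Branin's method under a boundary condition, for almost all initial points on the boundary. The homotopy method of Chow, Mallet-Paret and Yorke [4] and the process of Kamiya [11] allow interior initial points, but their equations contain the initial point as a parameter; see Herings [9] for a survey. On the negative side, Saari and Simon [16] showed that a convergent method needs essentially the whole Jacobian. They did not exclude methods which use all of it. The obstructions found for game dynamics in [14] and [1] concern convergence from every initial point. The closest result in spirit is McMullen's theorem [13] that no generally convergent rational iteration exists for complex polynomials of degree four or more.

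Here the question is settled for all smooth formulas that are independent of the Cartesian coordinates. The answer depends on the dimension. Section 2 states the result. Section 3 shows that in the plane a damping term of Levenberg-Marquardt type repairs Branin's method, and that it does so by destroying the first integral. Section 4 shows that in higher dimensions no formula of this kind works. Section 5 comments on the assumptions.

Several ingredients are borrowed. Damping proportional to $\|g\|$ was used for the discrete Levenberg-Marquardt method by Fan and Yuan [6]. Equation (7) below is the equation of the bicycle or hatchet planimeter, studied by Foote [7] and by Levi and Tabachnikov [12]. The monotonicity of its holonomy is an instance of a familiar fact of contact geometry [5]. The algebraic part of Lemma 4.8 is the usual argument for null divergences [15].

## 2. Statement of the problem

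We wish to solve
$$g(x)=0\in R^n,\qquad x\in R^n. \tag{1}$$
The Jacobian matrix of $g$ is denoted by $J_g$, the solution set by $V_g$, and the open ball of radius $r$ about $0$ by $B_r$. By a *method* we mean a system
$$dx/dt=\Phi(g(x),J_g(x)), \tag{2}$$
where $\Phi:(R^n-\{0\})\times R^{n\times n}\to R^n$ is of class $C^\infty$ and
$$\Phi(Ry,RPR^t)=R\,\Phi(y,P)\qquad\text{for every orthogonal matrix }R. \tag{3}$$
Thus (2) has the same form in all Cartesian coordinates when $g$ is regarded as a vector field. We write $x(t,x^0)$, $0\le t<M$, for the maximal solution in the complement of $V_g$ starting at $x^0$.

Examples are $-g$, $-J_g^tg$, the Levenberg-Marquardt field $-(J_g^tJ_g+\delta I)^{-1}J_g^tg$, and Branin's field $-\operatorname{adj}(J_g)g$, where $\operatorname{adj}$ denotes the adjugate matrix. The Newton-Raphson field is included after multiplication by $(\det J_g)^2$, which does not change its trajectories.

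Let $\mathcal G$ be the class of $C^2$ mappings with $g(x)=x$ outside a compact subset of $B_1$. Each of them has a zero, by Brouwer's theorem. Any $C^2$ mapping with $\langle g(x),x\rangle>0$ on a sphere $\|x\|=r<1$ can be altered outside that sphere, without new zeros, so as to belong to $\mathcal G$.

A method is called *generally convergent* if, for each $g\in\mathcal G$ and almost every $x^0\in B_1-V_g$, we have $g(x(t,x^0))\to0$ as $t\to M$.

**THEOREM 2.1.** *A generally convergent method of the form* (2), (3) *exists if and only if $n\le2$.*

For $n=1$ one may take $dx/dt=-g$. The remaining cases are Corollary 3.5 and Theorem 4.1.

## 3. Damped Branin method in the plane

Let $n=2$, and consider
$$dx/dt=-\operatorname{adj}\big(J_g(x)+\delta\|g(x)\|I\big)\,g(x)=\Phi(x). \tag{4}$$
In the plane $\Phi=-\operatorname{adj}(J_g)g-\delta\|g\|g$, which is of class $C^1$ everywhere. Let $E$ be the set of equilibrium points of (4) outside $V_g$.

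**THEOREM 3.1.** *Let $g:R^2\to R^2$ be of class $C^2$, let $\delta>0$, and let $K$ be a closed disc of radius less than $1/\delta$. A trajectory of* (4) *which remains in $K$ will either* (i) *approach $V_g$, or* (ii) *converge to a point of $E$. The initial points for which* (ii) *occurs form a set of measure zero.*

No assumption is made on the rank of $J_g$ or on the set $V_g$. The proof occupies three lemmas.

Outside $V_g$, let $\theta$ be a local branch of the argument of $g$, and put $u=(\cos\theta,\sin\theta)$, $u^\perp=(-\sin\theta,\cos\theta)$. Then
$$\Phi=\|g\|^2X,\qquad X=(-\partial_2\theta,\ \partial_1\theta)-\delta u. \tag{5}$$
Differentiation gives
$$\operatorname{div}X=\delta^2+\delta\langle u,X\rangle. \tag{6}$$
Moreover $\langle\nabla\theta,X\rangle=-\delta\langle\nabla\theta,u\rangle=-\delta\langle u^\perp,X\rangle$. Hence along every trajectory
$$d\theta/dt=-\delta\,\langle u^\perp(\theta),\ dx/dt\rangle. \tag{7}$$

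For $\delta=0$ this is the first integral of the Newton-Raphson flow. Equation (7) does not involve $g$, and it can be solved along any piecewise $C^1$ path $C$. Let $h_C:R\to R$ send the initial value of $\theta$ to its final value. This map is an increasing bijection which commutes with addition of $2\pi$. It is unchanged by a translation of $C$, and depends continuously on the velocity of $C$ in the $L^1$ norm.

**LEMMA 3.2.** *If $C$ is a simple closed polygon, oriented counterclockwise and contained in an open disc of radius $1/\delta$, then*
$$\theta<h_C(\theta)<\theta+2\pi\qquad\text{for all }\theta. \tag{8}$$

PROOF. A change of base point conjugates $h_C$ by a map of the same kind, and so preserves each inequality.

Let $x(s,t)$ be a family of paths, and let $\theta(s,t)$ solve (7) along them. The quantity $\zeta=\partial_s\theta+\delta\langle u^\perp,\partial_sx\rangle$ satisfies
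$$\partial_t\zeta=\delta\langle u,\partial_tx\rangle\,\zeta+\delta^2\det(\partial_sx,\partial_tx).$$
Apply this to the dilates $sC$, $0\le s\le1$, of a triangle based at its vertex $0$, with a fixed initial angle. Initially $\zeta=0$. The determinant is nonnegative, and for $s>0$ it is positive on one side of the triangle. Therefore the final value of $\zeta$, which is $\partial_sh_{sC}(\theta)$, is positive. This proves the first inequality for triangles.

If a polygon is cut along a diagonal, its map is the composite of the maps of the two parts. The first inequality follows by induction.

Next enclose $C$ in a circle $C'$ of radius $r<1/\delta$, parametrized by the polar angle $t$. Along $C'$,
$$d(\theta-t)/dt=-1-\delta r\cos(\theta-t)<0,$$
so $h_{C'}(\theta)<\theta+2\pi$. Join $C$ to $C'$ by a shortest segment, and use it to give both curves the same base point. The boundary of the resulting slit annulus is a limit of simple counterclockwise polygons. Hence $h_{C'}\circ h_C^{-1}(\theta)\ge\theta$, that is, $h_C\le h_{C'}$. ∎

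**LEMMA 3.3.** *The positive limit set $\Gamma$ of a trajectory which remains in $K$ consists of equilibrium points.*

PROOF. Suppose that $p\in\Gamma$ and $\Phi(p)\ne0$. Take a short segment $\Sigma$ through $p$ perpendicular to $\Phi(p)$, and a flow box around $\Sigma$ in which $\Phi$ makes an angle less than $\pi/12$ with $\Phi(p)$. By the monotonicity lemma of Poincaré-Bendixson theory [8], the successive intersections $p_k$ of the trajectory with $\Sigma$ converge to $p$.

The arc from $p_k$ to $p_{k+1}$ and the segment $[p_{k+1},p_k]$ form a Jordan curve $C_k$. The segment is a point if the trajectory is periodic. Within the box, $C_k$ consists only of this segment, the arc leaving $p_k$, and the arc arriving at $p_{k+1}$.

Fix two small triangles $T^\pm$ with a vertex at $0$, lying in the two sectors of directions that make angles between $\pi/6$ and $\pi/3$ with $\Phi(p)$. For large $k$ the triangles $p_k+T^\pm$ meet $C_k$ only at $p_k$. They are on opposite sides of the outgoing arc, so one is inside $C_k$ and the other outside.

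Let $h$, $h_{\rm in}$, $h_{\rm out}$ be the maps of the three curves, taken counterclockwise from $p_k$. By Lemma 3.2 and periodicity there is $c>0$, independent of $k$, such that
$$h_{\rm in}(\theta)\ge\theta+c,\qquad h_{\rm out}(\theta)\ge\theta+c.$$
Remove the inner triangle from the region bounded by $C_k$, or add the outer one to it. In either case the boundary is a limit of simple counterclockwise polygons, obtained by inscribing a polygon and opening the contact at $p_k$. Thus (8) gives
$$h\circ h_{\rm in}^{-1}(\theta)\ge\theta,\qquad h\circ h_{\rm out}(\theta)\le\theta+2\pi,$$
and consequently
$$c\le h(\theta)-\theta\le2\pi-c\qquad\text{for all }\theta. \tag{9}$$

On the other hand, (7) carries an argument of $g(p_k)$ along the arc to an argument of $g(p_{k+1})$, and changes it by $o(1)$ along the segment. Since $g(p_k)\to g(p)\ne0$, the map $h$ or its inverse moves some angle by a multiple of $2\pi$ plus $o(1)$. This contradicts (9). ∎

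**LEMMA 3.4.** *If the set $\Gamma$ of Lemma* 3.3 *contains a point $p\in E$, then $\Gamma=\{p\}$. The initial points whose trajectories converge to a point of $E$ form a null set.*

PROOF. By (5) and (6), $\operatorname{div}\Phi=\delta^2\|g\|^2>0$ on $E$. In particular $J_\Phi(p)\ne0$, so the equilibria near $p$ lie on a $C^1$ curve.

Suppose that the compact connected set $\Gamma$ is not a point. Then it contains an arc $I\subset E$ of this curve. At each point of $I$, the matrix $J_\Phi$ has the eigenvalue $0$ along $I$ and a positive eigenvalue in a transverse direction.

Choose two interior points of $I$. By the unstable manifold theorem [8], through each passes a $C^1$ arc transverse to $I$, consisting of that point and two negative half-trajectories. These two arcs, together with nearby translates of $I$ on either side, bound a quadrilateral. Our trajectory is not periodic, so it eventually avoids the two unstable arcs. It eventually avoids the other two sides because they contain no equilibrium. Hence it ultimately stays inside or outside the quadrilateral. This is impossible, since $I$ has points in both the interior and the exterior.

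Finally, cover $E$ by countably many open discs on whose closures $\operatorname{div}\Phi>0$. The points whose trajectories never leave a given one of these closed discs form a compact, positively invariant set. It has measure zero by Liouville's formula. So do its preimages under the flow at integer times, and these contain all the initial points in question. ∎

Theorem 3.1 follows from Lemmas 3.3 and 3.4.

**COROLLARY 3.5.** *Let $n=2$ and $\delta\ge0$. The method* (4) *is generally convergent if and only if $0<\delta\le1$.*

PROOF. Let $g\in\mathcal G$. Outside a disc of radius less than $1$ we have $\Phi=-(1+\delta\|x\|)x$. Hence every trajectory enters and remains in a fixed closed disc of radius less than $1$, and Theorem 3.1 applies when $0<\delta\le1$.

If $\delta=0$, take $g$ to be a nonzero constant on an open set. If $\delta>1$, take $g(x)=e^{i\varphi(\|x\|)}x$ in complex notation, where $\varphi$ is smooth, has compact support in $(0,1)$, and satisfies $\varphi(1/\delta)=\pi$. Then $\langle x,X\rangle=-1-\delta\|x\|\cos\varphi$. The circle $\|x\|=1/\delta$ is therefore invariant, and it separates an annulus from the only solution. ∎

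The next consequence allows interior initial points under a boundary condition of Smale's type.

**COROLLARY 3.6.** *Let $g:R^2\to R^2$ be of class $C^2$. Suppose that $g\neq0$ on the circle $\|x\|=r$, and that the derivative of $\arg g$ with respect to the polar angle is at least $m>0$ there. If $0<\delta r<\min(1,m)$, then the trajectory of* (4) *from almost every point of $B_r$ approaches $V_g$.*

PROOF. On the circle, (5) gives $\langle x,X\rangle\le-m+\delta r<0$. Thus no trajectory leaves the disc. ∎

## 4. Methods in three or more dimensions

Let $\mathcal G_1$ consist of the $C^\infty$ members of $\mathcal G$ which have exactly one zero, with $J_g$ nonsingular at that zero.

**THEOREM 4.1.** *Let $n\ge3$. For every method* (2), (3) *there are $g\in\mathcal G_1$ and a nonempty open set of points $x^0\in B_1$ such that*
$$\inf_{0\le t<M}\|g(x(t,x^0))\|>0.$$

Throughout this section we suppose the contrary:

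**(H)** *For each $g\in\mathcal G_1$, the points $x^0$ for which this infimum is zero are dense in $B_1$.*

We shall first show that, under (H), pieces of trajectories belonging to different mappings can be assembled into a periodic trajectory of one mapping. Such a trajectory is never stable. This forces $\Phi$, on fields of unit length, into a family with $n$ parameters. Each member of that family is then excluded.

### Rules and channels

Let $W=e_1^\perp$, and let $O(W)$ be the group of orthogonal matrices fixing $e_1$. Let $\mathcal P$ be the space of matrices
$$P=\begin{pmatrix}0&0\\ p&A\end{pmatrix},\qquad p\in W,\quad A:W\to W.$$
Denote by $\Pi\in\mathcal P$ the orthogonal projection on $W$, and put
$$P_0=2\Pi,\qquad F(P)=\Phi(e_1,P).$$
A *unit field* is a smooth mapping $u$, defined on an open set, with $\|u\|=1$. If $R$ is orthogonal and $Re_1=u(x)$, then $R^tJ_u(x)R\in\mathcal P$.

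Writing $x=x_1e_1+x'$ with $x'\in W$, consider in particular
$$u(x)=\frac{e_1+\kappa(x_1)x'}{\|e_1+\kappa(x_1)x'\|}. \tag{10}$$
On the axis $x'=0$ we have $J_u=\kappa\Pi$. By (3), $F(\kappa\Pi)=f(\kappa)e_1$ for a scalar function $f$. The radial field $x/\|x\|$ on $x_1>0$ is the case $\kappa=1/x_1$.

**LEMMA 4.2.** *We have $f(\kappa)<0$ for $\kappa>1$.*

PROOF. Take $g(x)=\varphi(\|x\|)x\in\mathcal G_1$ with $\varphi>0$ and with $\|g\|=1$ near the sphere $\|x\|=1/\kappa$. By (3), $\|x(t)\|$ obeys a scalar autonomous equation. If $f(\kappa)\ge0$, no trajectory crosses this sphere inward, contrary to (H). ∎

Let $U$ be the component of $\{P\in\mathcal P:F(P)\ne0\}$ containing $P_0$. It is invariant under conjugation by $O(W)$. A *rule* is a smooth mapping $\Psi:\mathcal P\to R^n$ which satisfies $\Psi(RPR^t)=R\Psi(P)$ for $R\in O(W)$, and which on $U$ equals $F$ times a positive function. Thus $F$ itself is a rule. A rule assigns to each unit field the vector field
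$$X_u(x)=R\,\Psi(R^tJ_u(x)R),\qquad Re_1=u(x).$$
For $\Psi=F$ this is $\Phi(u,J_u)$. Lemmas 4.3–4.7 hold for every rule.

The field (10) with $\kappa\equiv2$, and its images under isometries, are called *standard*. The axis of a standard field is a trajectory, traversed in the direction $\omega=-u$. The field is determined by this oriented line.

A *channel* is a simple compact arc together with a unit field $u$ near it, such that the arc is part of a trajectory of $X_u$ and, near each end, $u$ is standard and the arc lies on its axis. A channel has an entry state $(x^0,\omega_0)$ and an exit state $(x^1,\omega_1)$, each consisting of a point and a direction of motion.

The *transfer* of a channel is the derivative $\Lambda:\omega_0^\perp\to\omega_1^\perp$ of the Poincaré map between the normal hyperplanes at its ends. The speeds at the ends are equal, so Liouville's formula gives
$$\log|\det\Lambda|=\int\operatorname{div}X_u\,dt. \tag{11}$$
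We call this number the *gain*.

Isometries, including reflections, carry channels to channels. A segment of the axis of a standard field is a *straight channel*. By symmetry, its transfer is a scalar.

Channels can be produced as follows. Given a smooth *control* $P(t)$ with $\Psi(P(t))\ne0$, solve
$$dx/dt=R\,\Psi(P),\qquad dR/dt=R\,(be_1^t-e_1b^t),\qquad b=P\Psi(P)\in W, \tag{12}$$
with $R(0)$ orthogonal. Then $d(Re_1)/dt=RPR^t\,dx/dt$. If the arc $x(t)$ is simple, define $u$ in a tubular neighbourhood by
$$u(x(t)+\nu)=\frac{Re_1+RPR^t\nu}{\|Re_1+RPR^t\nu\|},\qquad \nu\perp dx/dt.$$
Along the arc $u=Re_1$ and $J_u=RPR^t$, so the arc is a trajectory of $X_u$. The field is standard where $P(t)\equiv P_0$. Hence we obtain a channel if $P(t)=P_0$ near both ends.

**LEMMA 4.3.** *Suppose that a control, constant near its ends, generates a simple arc. It can be prolonged at either end along any given smooth path in $\{\Psi\ne0\}$ issuing from its end value, suitably reparametrized, so that the added time is arbitrarily short and the arc remains simple.*

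PROOF. Divide the path into finitely many parts, on each of which the direction of $\Psi$ varies by less than $\pi/8$. Parametrize each part so that it is constant near its ends.

In a small ball about its end point, the existing arc consists of a nearly straight terminal piece. If the first part is run in a sufficiently short time, the new piece stays in this ball and $R$ is almost constant. The coordinate along the end tangent is then strictly monotone on the union of the two pieces, so the arc is still simple. Repeat this for the other parts. ∎

**LEMMA 4.4.** *Given a unit vector $\omega$ and $l,\varepsilon>0$, there is $\eta>0$ with the following property. For every $\|v\|<\eta$ there is a channel from $(0,\omega)$ to $(l\omega+v,\omega)$ whose unit tangent is within $\varepsilon$ of $\omega$, and whose transfer is within $\varepsilon$ of that of the straight channel of length $l$.*

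PROOF. We may take $\omega=-e_1$. Perturb the straight channel of length $l/10$ by using the control $P_0+s\varphi(t)e_2e_1^t$, where $\varphi\ge0$ is a bump function and $R(0)=I$. Write $\Psi(P_0)=\mu e_1$, with $\mu<0$. Let $z$ be the $W$-component of the derivative of $\Psi$ at $P_0$ in the direction $e_2e_1^t$. Then
$$b=s\varphi\,(\mu e_2+2z)+O(s^2).$$
If $\mu e_2+2z\ne0$, the exit direction changes to first order in $s$. Otherwise $z\ne0$ and $R=I+O(s^2)$, so the exit point leaves the axis to first order. In both cases the exit line differs from the entry line for small $s\ne0$.

If the exit direction $\omega_1$ differs from $\omega$, append a straight channel of length $l/10$ or $l/20$. Then append a translate of the image of the perturbed channel under the reflection interchanging $\omega$ and $\omega_1$. The direction returns to $\omega$, and for at least one of the two lengths the total displacement has a nonzero $W$-component.

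Thus in all cases we have a channel with entry and exit direction $\omega$ and a lateral displacement of some length $a>0$. It may be rotated about its entry line. Since $\dim W\ge2$, every vector of $W$ of length at most $2a$ is a sum of two vectors of length $a$. Two rotated copies and a straight channel therefore give any displacement sufficiently near $l\omega$.

As $s\to0$, all tangents tend to $\omega$, so these arcs are simple. The transfer of each piece tends to the scalar transfer of the corresponding straight channel, uniformly in the rotations. This proves the lemma. ∎

**LEMMA 4.5.** *Let the exit state of a channel $C_1$ be the entry state of a channel $C_2$.*

(a) *In any neighbourhood of $C_1\cup C_2$ there is a channel with the entry state of $C_1$ and the exit direction of $C_2$, whose exit point is arbitrarily near that of $C_2$ and whose transfer is arbitrarily near $\Lambda_2\Lambda_1$.*

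(b) *If also the exit state of $C_2$ is the entry state of $C_1$, then any such neighbourhood contains a periodic trajectory of some $X_u$ which includes a straight channel, and whose linearized return map is arbitrarily near $\Lambda_2\Lambda_1$.*

PROOF. A small ball about the junction meets $C_1$ only in its final straight part, and $C_2$ only in its initial straight part. Translate $C_2$ by a small vector $v$. Inside the ball, use Lemma 4.4 to replace the end of $C_1$ by a nearly straight channel which ends at the entry of $C_2+v$. The new piece meets the other pieces only at its ends.

The difference set $C_1-C_2$ is a smooth image of a rectangle, and has measure zero because $n\ge3$. For $v$ outside this set the resulting arc is simple. The unit fields agree near the junctions, so they define a single unit field in a thin neighbourhood of the arc. This proves (a). For (b), make the same replacement at the other end of $C_1$, with $-v$ in place of $v$. ∎

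By repeating (a), any finite chain of channels can be joined with arbitrarily small errors. From now on $l=1/100$.

**LEMMA 4.6.** *For every $\eta>0$ and every unit vector $\omega$ there is a channel in $B_{1/5}$ from $(0,\omega)$ to a state $(d,\omega)$ with $\|d+l\omega\|<\eta$.*

PROOF. Along a channel for $F$, the matrices $R^tJ_uR$ lie in $U$. Such a channel is therefore a channel for every rule, and it suffices to treat $\Psi=F$.

Put $x^*=-l\omega$, and let $\rho>0$ be small. There is $g\in\mathcal G_1$, with its zero at $x^*$, such that:

* $g=x/\|x\|$ near the sphere $\|x\|=1/10$;
* $\|g\|=1$ at all points of $B_{1/10}$ with $\|x-x^*\|\ge\rho$;
* $g=(x-x^*)/\|x-x^*\|$ for $\rho\le\|x-x^*\|\le3\rho$;
* $g=(x-l\omega)/\|x-l\omega\|$ on $B_\rho$.

To construct it, start from $x-\chi(x)x^*$, where $\chi$ is a cut-off function equal to $1$ on $B_{2l}$ and supported in $B_{3l}$. Multiply by a suitable positive function, and then deform the resulting unit field within the ball $B_{2\rho}$.

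By Lemma 4.2, no trajectory leaves $B_{1/10}$. By (H), some nonperiodic trajectory starting in $B_\rho$ reaches the sphere $\|x-x^*\|=2\rho$. Stop it there. Near both ends it is the axis of a field of the form (10) with $\kappa>1$. Change $\kappa$ near the ends to the constant $2$, keeping $\kappa>1$. By Lemma 4.2 the arc remains a trajectory, and it is now a channel.

As $\rho\to0$, its entry state tends to $(0,\omega)$ and its exit point to $-l\omega$. Move it by a small isometry so that the entry state is exactly $(0,\omega)$, and let $\omega_1$ be the exit direction.

Append a straight channel of length $l$. Then append a translate of the image of the first channel under an orthogonal map interchanging $\omega$ and $\omega_1$. The final direction is $\omega$, and the displacement is
$$-l\omega+l\omega_1-l\omega_1+o(1)=-l\omega+o(1).$$
The chain lies in $B_{1/5}$, and Lemma 4.5(a) completes the proof. ∎

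### Consequences of general convergence

**LEMMA 4.7.** (a) *There is a unit field $u$ such that $X_u$ has a periodic trajectory in $B_{1/2}$ which includes a straight channel. No such trajectory is orbitally stable.*

(b) *There is no sequence of channels in $B_{1/10}$, entering at $0$, whose exit points tend to $0$ and whose gains are bounded above by a negative constant.*

PROOF. (a) Apply Lemma 4.4 with $l=1/100$ and $\varepsilon=1/10$. This gives $\eta>0$ and a family of connecting channels with bounded transfers. Fix a returning channel from Lemma 4.6 with error less than $\eta/2$. One of the connecting channels closes it, and Lemma 4.5(b) gives a periodic trajectory.

Suppose that a periodic trajectory $C$ as in the statement is orbitally stable. After a small translation, $0\notin C$. Since $R^n-\{0\}$ is simply connected, $u$ and the identity are homotopic as maps of a tubular neighbourhood of $C$ into $R^n-\{0\}$. Cutting off the homotopy gives $g\in\mathcal G_1$ with $g=u$ near $C$.

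Start (2) close to an interior point of the straight channel. As long as $R^tJ_uR\in U$, the solution is a positively reparametrized trajectory of $X_u$, and so stays near $C$. The matrix cannot reach $\partial U$, because $F=0$ there and an equilibrium is not reached in finite time. Thus $\|g\|\equiv1$ along the trajectories from an open set, contrary to (H).

(b) Suppose that such a sequence exists, with gains at most $-\gamma<0$. Take one of its members, and write the singular value decomposition of its transfer as $\Lambda a_i=\lambda_ib_i$, $1\le i\le n-1$.

Follow this channel by its image under the isometry which takes the entry state to the exit state and $a_{i+1}$ to $b_i$, indices being taken modulo $n-1$. Continue in the same way. After $n-1$ copies, each basis vector has been stretched once by every $\lambda_i$. The transfer of these copies is therefore $|\det\Lambda|$ times an isometry.

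Form a chain of $k(n-1)$ copies. Follow it by its image under an orthogonal map interchanging its entry and exit directions, suitably translated. The whole chain ends in the direction in which it started, and its transfer has norm at most $e^{-2k\gamma}$.

Let $L$ bound the norms of the transfers of the returning channel and of all connecting channels in (a). Choose $k$ so that $L^2e^{-2k\gamma}<1$. Then choose the member of the sequence so that its exit point is within $\min(\eta,l)/(8kn)$ of $0$.

Append the returning channel to the chain, and join everything by Lemma 4.5(a). Close the result with a connecting channel by Lemma 4.5(b). We obtain a periodic trajectory in $B_{1/2}$ whose linearized return map has norm less than $1$. This contradicts (a). ∎

Define polynomial mappings $G_0,\dots,G_{n-1}$ on $\mathcal P$ by
$$\sum_{k=0}^{n-1}s^kG_k(P)=\operatorname{adj}(I+sP)e_1=\begin{pmatrix}\det(I+sA)\\ -s\operatorname{adj}(I+sA)\,p\end{pmatrix}. \tag{13}$$

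**LEMMA 4.8.** *There are constants $c_0,\dots,c_{n-1}$ such that $\sum_kc_kG_k$ is a rule.*

PROOF. We work with the rule $F$. Consider a point of a channel generated by (12), and choose coordinates in which $R=I$ at that point. Near it, $u$ is determined by its $W$-component $u'=(u_2,\dots,u_n)$. Put $Q_{aij}=\partial_i\partial_ju_a$ for $a\ge2$. At the point, the chain rule gives
$$\operatorname{div}X_u=q(P)+L_P(Q),\qquad L_P(Q)=\sum_{a,i,j}\frac{\partial F_i}{\partial P_{aj}}\,Q_{aij}, \tag{14}$$
where $q$ is smooth. Differentiating $J_u=RPR^t$ along the arc gives
$$Q\cdot F=dP/dt+\tau(P),\qquad (Q\cdot F)_{aj}=\sum_iQ_{aij}F_i, \tag{15}$$
where $\tau$ is smooth.

For $P\in U$, the linear map $Q\mapsto Q\cdot F$ takes the tensors symmetric in $i,j$ onto $\mathcal P$. Its kernel is spanned by the tensors $e\otimes\xi\otimes\xi$ with $e\in W$ and $\xi\perp F(P)$.

*Step 1: $L_P$ vanishes on this kernel.* Suppose that $L_P(e\otimes\xi\otimes\xi)\ne0$. By Lemma 4.3 there are arbitrarily short channels whose control passes through $P$. Near the corresponding point choose a function $\psi$ which vanishes on the arc and has gradient $\xi$ at the point, and a bump function $\chi\ge0$ of small support.

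Replace $u'$ by $u'+s\chi\psi^2e$ in a sufficiently thin neighbourhood of the arc. This leaves $u$ and $J_u$ unchanged on the arc, so we still have a channel. By (11) and (14), its gain changes by a nonzero constant times $s$. The gain can therefore be made equal to $-1$, contrary to Lemma 4.7(b).

*Step 2: an integrating factor.* By Step 1 there is a unique smooth one-form $\alpha$ on $U$ with
$$L_P(Q)=\alpha_P(Q\cdot F).$$
By (14) and (15), the gain of a channel generated by $P(t)$ is $\int\alpha+\int q_1(P(t))\,dt$, with $q_1$ smooth.

Take any closed path in $U$ based at $P_0$. Lemma 4.3 realizes it by channels of arbitrarily short duration. Their lengths tend to $0$ and their gains tend to $\oint\alpha$. Hence $\oint\alpha\ge0$, by Lemma 4.7(b). The same holds for the reversed path, so $\alpha$ is exact.

Write $\alpha=-d\log w$ with $w(P_0)=1$. By uniqueness, $\alpha$ and $w$ are invariant under $O(W)$. For $\Psi=wF$ and every symmetric $Q$,
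$$\sum_{a,i,j}\frac{\partial\Psi_i}{\partial P_{aj}}\,Q_{aij}=w\,\alpha(Q\cdot F)+dw(Q\cdot F)=0.$$
Therefore
$$\partial\Psi_i/\partial P_{aj}=-\partial\Psi_j/\partial P_{ai}\qquad\text{on }U. \tag{16}$$

*Step 3: solution of* (16). The derivative $\partial^k\Psi_i/\partial P_{a_1j_1}\cdots\partial P_{a_kj_k}$ changes sign when $i$ is interchanged with any $j_m$. It is thus alternating in $i,j_1,\dots,j_k$, and consequently also in $a_1,\dots,a_k$. It vanishes for $k\ge n$. Since $U$ is connected, $\Psi$ is the restriction of a polynomial of degree at most $n-1$. This polynomial is $O(W)$-equivariant and satisfies (16) on all of $\mathcal P$.

Its homogeneous part of degree $k$ is given by an $O(W)$-invariant tensor with the alternation properties just described. Invariance under sign changes of the coordinates of $W$ shows that an entry can be nonzero only if
$$\{i,j_1,\dots,j_k\}=\{1,a_1,\dots,a_k\}.$$
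Invariance under permutations then determines all entries from one of them. So these tensors form a space of dimension at most one.

The mapping $G_k$ is nonzero and equivariant. It satisfies (16), because $\partial^2\det Z/\partial Z_{1i}\partial Z_{aj}$ is antisymmetric in $i,j$. Hence it spans that space. ∎

### Proof of Theorem 4.1

Let $\Psi=\sum c_kG_k$ be the rule of Lemma 4.8, and write $\det(I+sA)=\sum_ks^k\sigma_k(A)$. By (13),
$$\Psi(P)=\begin{pmatrix}D(A)\\-(\nabla D(A))^tp\end{pmatrix},\qquad D(A)=\sum_{k=0}^{n-1}c_k\sigma_k(A).$$
Piola's identity gives $\operatorname{div}(\operatorname{adj}(I+sJ_u)u)=\partial_s\det(I+sJ_u)$. Hence
$$\operatorname{div}X_u=N(A)=\sum_{k=1}^{n-1}k\,c_{k-1}\sigma_k(A). \tag{17}$$

The polynomial $D$ is nonzero and has degree at most one in each entry of $A$. It therefore has no repeated factor, and the set $\{D=0,\ \nabla D=0\}$ has codimension at least two. The rest of the zero set of $\Psi$ also has codimension at least two, since a nontrivial linear condition on $p$ is added to $D=0$. Thus $\{\Psi\ne0\}$ is connected and dense. We deduce:

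**(∗)** *There is no sequence of piecewise constant controls in $\mathcal P$ whose curves* (12) *start at $0$, remain in $B_{1/20}$, have end points tending to $0$, and have $\int N\,dt$ bounded above by a negative constant.*

Indeed, given such a control, move its values slightly into $\{\Psi\ne0\}$, and subdivide the time interval so that each piece of the curve is simple. Prolong each piece at both ends to $P_0$ by Lemma 4.3, and join the resulting channels by Lemma 4.5(a). Since $\Psi$, $b$ and $N$ are bounded on the paths used for prolongation, all changes in $x$, $R$ and the gain can be made arbitrarily small. A sequence as in (∗) would thus contradict Lemma 4.7(b).

Now $(\sigma_1(A),\dots,\sigma_{n-1}(A))$ takes every value in $R^{n-1}$, as companion matrices show. Both $N$ and $D-c_0$ are linear forms in this vector. If $N$ were not a multiple of $D-c_0$, there would be matrices $A$ with $D(A)=c_0$ and $N(A)\to-\infty$. Using such an $A$, with $p=0$, for the time $1/|N(A)|$ would contradict (∗). Hence there is a constant $a$ with
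$$k\,c_{k-1}=a\,c_k,\qquad1\le k\le n-1. \tag{18}$$

*Case $a=0$.* Only $c_{n-1}$ is nonzero, so $X_u=c_{n-1}\operatorname{adj}(J_u)u$ is Branin's field up to a constant. Since $\det J_u=0$, we have $J_uX_u=0$, so $u$ is a first integral.

Take a periodic trajectory $C$ from Lemma 4.7(a), and let $u^0$ be the value of $u$ on it. Along $C$ we have $\operatorname{adj}J_u\ne0$, so $J_u$ has rank $n-1$. Thus in a thin tube about $C$ the first integral $\|u-u^0\|^2$ vanishes only on $C$. It follows that $C$ is orbitally stable, contrary to Lemma 4.7(a).

*Case $a\ne0$.* Now $c_k=k!\,c_0/a^k$ and $c_0\ne0$. Since $n\ge3$, we may take the control
$$A=\operatorname{diag}(0,-a/2,0,\dots,0),\qquad p=\lambda e_2,\quad\lambda>0,$$
where $A$ is written in the basis $e_2,\dots,e_n$. The right side of (13) is $(1-as/2)(e_1-sp)$, so
$$\Psi(P)=(c_0-ac_1/2)\,e_1-(c_1-ac_2/2)\,p=(c_0/2)\,e_1,\qquad b=(c_0/2)\lambda e_2.$$
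The curve (12) is a circle of radius $1/\lambda$. Half a turn reverses $Re_1$ and takes the time $2\pi/(|c_0|\lambda)$. Since $N(A)$ does not depend on $\lambda$, both the displacement and $\int N\,dt$ during the half turn tend to $0$ as $\lambda\to\infty$.

Because $c_0\ne0$, there is $A_1$ with $N(A_1)<0$. Use the control $p=0$, $A=A_1$ for a small fixed time $t_0$, make the half turn, and use the first control again for the time $t_0$. The two straight displacements cancel. As $\lambda\to\infty$ the end point tends to $0$, while
$$\int N\,dt\to2t_0N(A_1)<0.$$
This contradicts (∗).

Both cases are impossible, so (H) is false. This proves Theorem 4.1, and with it Theorem 2.1. ∎

## 5. Remarks on the assumptions

The contrast between the dimensions can be seen in Lemma 4.5. In three dimensions, pieces of trajectories can be moved past each other and closed up. In the plane a periodic trajectory must be a Jordan curve, and Lemma 3.3 shows that the method (4) has none in a disc of radius less than $1/\delta$.

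It is essential in Theorem 4.1 that $\Phi$ does not depend explicitly on $x$. For $g\in\mathcal G$, the field $x-\operatorname{adj}(J_g)g/\|g\|^n$ has divergence $n$ outside $V_g$, and it points inward just inside the unit sphere. The volume argument used for gravitational allocation [10] then shows that almost every solution in $B_1$ has $M<\infty$. This forces $g\to0$, because the speed is bounded where $\|g\|$ is bounded below.

We have not determined whether Theorem 4.1 remains true without the symmetry (3), or for methods which use higher derivatives of $g$.

## References

[1] Biggar, O., Papadimitriou, C. and Piliouras, G. (2026). On the complexity of learning Nash equilibria, arXiv:2602.16016.

[2] Branin, F. H., Jr. (1972). Widely convergent method for finding multiple solutions of simultaneous nonlinear equations, *IBM J. Res. Develop.*, **16**, 504-522.

[3] Brent, R. P. (1972). On the Davidenko-Branin method for solving simultaneous nonlinear equations, *IBM J. Res. Develop.*, **16**, 434-436.

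[4] Chow, S.-N., Mallet-Paret, J. and Yorke, J. A. (1978). Finding zeroes of maps: homotopy methods that are constructive with probability one, *Math. Comp.*, **32**, 887-899.

[5] Eliashberg, Y. M. and Thurston, W. P. (1998). *Confoliations*, American Mathematical Society, Providence.

[6] Fan, J. and Yuan, Y. (2005). On the quadratic convergence of the Levenberg-Marquardt method without nonsingularity assumption, *Computing*, **74**, 23-39.

[7] Foote, R. L. (1998). Geometry of the Prytz planimeter, *Rep. Math. Phys.*, **42**, 249-271.

[8] Hartman, P. (1964). *Ordinary Differential Equations*, Wiley, New York.

[9] Herings, P. J.-J. (2024). Globally and universally convergent price adjustment processes, *J. Math. Econom.*, **113**.

[10] Holden, N., Peres, Y. and Zhai, A. (2017). Gravitational allocation for uniform points on the sphere, arXiv:1704.08238.

[11] Kamiya, K. (1990). A globally stable price adjustment process, *Econometrica*, **58**, 1481-1485.

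[12] Levi, M. and Tabachnikov, S. (2009). On bicycle tire tracks geometry, hatchet planimeter, Menzin's conjecture, and oscillation of unicycle tracks, *Experiment. Math.*, **18**, 173-186.

[13] McMullen, C. (1987). Families of rational maps and iterative root-finding algorithms, *Ann. of Math.*, **125**, 467-493.

[14] Milionis, J., Papadimitriou, C., Piliouras, G. and Spendlove, K. (2023). An impossibility theorem in game dynamics, *Proc. Nat. Acad. Sci. U.S.A.*, **120**.

[15] Olver, P. J. (1983). Conservation laws and null divergences, *Math. Proc. Cambridge Philos. Soc.*, **94**, 529-540.

[16] Saari, D. G. and Simon, C. P. (1978). Effective price mechanisms, *Econometrica*, **46**, 1097-1125.

[17] Smale, S. (1976). A convergent process of price adjustment and global Newton methods, *J. Math. Econom.*, **3**, 107-120.

[18] Tanabe, K. (1985). Global analysis of continuous analogues of the Levenberg-Marquardt and Newton-Raphson methods for solving nonlinear equations, *Ann. Inst. Statist. Math.*, **37**, Part B, 189-203.
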